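# The Worst-Case Self-Play Regret of Adaptive Optimistic Mirror Descent in Extensive-form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Optimistic Online Mirror Descent (Ada-OOMD) gives each decision point of an extensive-form game a regularization weight that grows with its own prediction errors. We ask whether the $O(1/T)$ self-play rate of optimistic methods survives this adaptation. We consider simultaneous updates, with the previous loss as the prediction and with weights computed from past rounds.

For an initial weight $\delta\in[0,1]$, the regret in two-player zero-sum games is $O(\min\{\sqrt T,1/\delta\})$, with constants depending on the tree and the step parameter $\eta$. For every $\eta$, a single game with seven decision points per player attains this bound for all $T$ and $\delta$, up to an additive constant. In that game the scale-free algorithm ($\delta=0$) has average exploitability $\Theta(T^{-1/2})$, and its iterates cycle forever.

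Letting each weight also count the errors of its descendants gives bounded regret in every two-player zero-sum game, even for $\delta=0$. This bound depends on the payoffs, and we prove that it must.

**Keywords:** Extensive-form games · Optimistic mirror descent · Adaptive regularization · Lower bounds

## 1 Introduction

Counterfactual Regret Minimization (CFR) [2] solves Extensive-Form Games (EFGs) without tuning, and its standard convergence guarantee is $O(T^{-1/2})$. Optimistic mirror descent with a dilated regularizer guarantees $O(T^{-1})$ [6], but its weights must be chosen in advance. Ada-OOMD [1] aims at both advantages by setting each weight from the prediction errors seen at its decision point. The proofs in [1] bound the regret by these errors. They do not say how large the errors become in self-play.

One would expect them to stay bounded. Errors come from the opponent's movement, errors raise the weights, and larger weights slow the movement. In matrix games this feedback gives constant regret [8, 9].

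A tree has a second feedback. When a weight grows, the increment of the regularizer acts as a *toll* on the action leading to that decision point. The parent reacts to the toll. However, the toll is not part of the parent's prediction error, so the parent's weight need not grow. We build a game in which tolls move one player, that movement creates tolls for the other player, and the process sustains itself.

The contributions are as follows. Throughout, the algorithm is run as in Section 3.2.

- We determine the worst-case zero-sum regret of Ada-OOMD as a function of the horizon $T$ and the initial weight $\delta$. Its order is $\min\{\sqrt T,1/\delta\}$, and for each $\eta$ one game attains it (Theorems 1 and 2).
- We give *subtree weights*, which keep the adversarial bound of [1] within a factor of three when $\delta=0$. They have bounded regret in each two-player zero-sum game and $O((T\log T)^{1/4})$ regret in each general-sum game, with game-dependent constants (Theorem 3).
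- We show that for $\delta=0$ neither rule has an $o(\sqrt T)$ bound that is uniform over payoffs, even on a fixed tree of depth one. The same holds for adaptive optimistic gradient descent run at each decision point (Theorem 4).

## 2 Related Work

Optimistic methods obtain fast rates by cancelling prediction errors against negative movement terms [3, 4]. Dilated regularizers [5] carry this argument to EFGs [6], and [7] studies last-iterate convergence with constant weights. Hsieh et al. [8] prove constant regret in variationally stable games, using one adaptive weight per player with a positive initial value. The proofs of Theorems 1 and 3(ii) follow this line of argument.

The closest work is by Zhang et al. [9]. Predictive regret matching$^+$ can converge slowly [11], which they attribute to its implicit weight being able to decrease. They prove constant regret for scale-invariant methods with nondecreasing weights, including adaptive optimistic gradient descent (AdOGD). Their result for CFR assumes an equilibrium with full reach. Their constants contain the inverse of an initial error, which plays the role of our $\delta$. Tsuchiya et al. [10] remove this factor in matrix games by changing the learning rate.

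These are upper bounds, and we know of no earlier lower bound showing that such a factor is necessary for error-based weights. Theorem 2 shows that Ada-OOMD pays the full factor. Theorem 4 shows that AdOGD at each decision point has no constant bound that is uniform over payoffs.

Weights that dominate those of their descendants were used under bandit feedback by Fiegel et al. [12]. A lower bound for their method [13] also uses the fact that growing weights make a path expensive. In general-sum games, other algorithms achieve logarithmic regret without knowing the payoff scale [10] and constant regret when it is known [14]. Theorem 3(iii) does not improve those rates. Its purpose is to measure the dependence on $\delta$.

## 3 Preliminaries

### 3.1 Sequence Form and Regret

A player's decision points form a forest $\mathcal J$. Let $p_j$ be the parent sequence of $j$, and let $C_{j,a}$ be the set of children after action $a$. Write $k\succeq j$ if $k$ is in the subtree of $j$. The *depth* $H$ is the largest number of decision points on a path.

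A strategy has a local decision $\hat x_j$ in a simplex at every $j$, including unreached ones. Its sequence form $x\in\mathcal X$ has $x_\emptyset=1$ and $x_{j,a}=x_{p_j}\hat x_j[a]$. The counterfactual loss and the instantaneous regret under $x$ and a loss $l$ are

$$\hat l_j[a]=l_{j,a}+\sum_{k\in C_{j,a}}\langle \hat l_k,\hat x_k\rangle,\qquad \hat r_j=\langle\hat l_j,\hat x_j\rangle\mathbf 1-\hat l_j .$$

The total regret is $R^T=\max_{x'\in\mathcal X}\sum_{t=1}^T\langle l^t,x^t-x'\rangle$.

In a two-player zero-sum game, the losses are $Ay^t$ and $-A^\top x^t$, where $A$ has entries in $[-1,1]$. The two regrets sum to $T$ times the exploitability of the average strategies, so their sum is nonnegative. In a general-sum game, each loss vector is multilinear in the other players' strategies, with coefficients in $[-1,1]$.

Norms are Euclidean, and $\Pi$ is the projection onto a simplex. The constants $c,C>0$ depend only on the trees and on $\eta$, and may change from line to line.

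### 3.2 Ada-OOMD

Given $\eta>0$ and nondecreasing weights $\beta_j^t$, let

$$q^t(x)=\frac1{2\eta}\sum_j x_{p_j}(\beta_j^t-\beta_j^{t-1})\|\hat x_j\|^2,\qquad \mathcal B^t(x\|z)=\frac1{2\eta}\sum_jx_{p_j}\beta_j^t\|\hat x_j-\hat z_j\|^2 .$$

Put $\Psi^t(x)=q^t(x)+\mathcal B^{t-1}(x\|z^t)$, which has the form $\sum_jx_{p_j}\psi_j^t(\hat x_j)$. Starting from the uniform strategy $z^1$, Ada-OOMD computes

$$x^t=\operatorname*{argmin}_x\ \langle m^t,x\rangle+\Psi^t(x),\qquad z^{t+1}=\operatorname*{argmin}_x\ \langle l^t,x\rangle+\Psi^t(x).\tag{1}$$

All players update simultaneously, with $m^t=l^{t-1}$ and $l^0=0$.

For $g\in\{m^t,l^t\}$, the minimization is done bottom-up. Set $\hat g_j[a]=g_{j,a}+\sum_{k\in C_{j,a}}\mathrm{val}_k$ and $\mathrm{val}_j=\min_w\{\langle\hat g_j,w\rangle+\psi_j^t(w)\}$. The new local decision is the minimizer

$$\Pi\big((\beta_j^{t-1}\hat z_j^t-\eta\hat g_j)/\beta_j^t\big).\tag{2}$$

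If $\beta_j^t=0$, we take the minimizer closest to $\hat z_j^t$.

Let $e_j^t$ be the instantaneous regret under $x^t$ and $l^t-m^t$, which is $\hat r_j^t-\hat r_j'^t$ in [1]. Let $\sigma_j^t=(\sum_{s\le t}\|e_j^s\|^2)^{1/2}$. The **local weights** are $\beta_j^0=\delta$ and

$$\beta_j^t=\sqrt{\delta^2+(\sigma_j^{t-1})^2}.\tag{3}$$

Corollary 1 of [1] takes $\beta_j^t=\sigma_j^t$ and gives $R^T\le\frac12(2\eta+1/\eta)\sum_j\sigma_j^T$. Since $\sigma_j^t$ is not known when $x^t$ is chosen, (3) uses the usual lag of one round. Apart from this lag, the rule of [1] is the case $\delta=0$.

## 4 Ada-OOMD in Self-Play

### 4.1 Local Weights

We read $1/0$ as $\infty$.

**Theorem 1.** *In a two-player zero-sum game, let both players use (1) and (3) with $\delta\in[0,1]$. Then each has $R^T\le C\min\{\sqrt T,1/\delta\}$.*

The main result is that one game attains this bound over the whole range of $T$ and $\delta$.

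**Theorem 2.** *For every $\eta>0$ there is a symmetric two-player zero-sum game, of depth two and with seven decision points per player, with the following property. If both players use (1) and (3), then each has*

$$R^T\ge c\min\{\sqrt T,1/\delta\}-C\qquad\text{for all }T\ge1,\ \delta\in[0,1].$$

*For $\delta=0$, the decision at one root eventually cycles through three pure actions forever.*

**Corollary 1.** *In that game with $\delta=0$, the uniform average has exploitability $\Theta(T^{-1/2})$. Neither the last iterate nor the average with weights $t^k$, for any fixed $k\ge0$, has exploitability $o(T^{-1/2})$.*

Cycling forever uses an exact tie: one decision point never sees a prediction error. The case $\delta>0$ shows that a small safeguard does not remove the effect, since the slow rate then lasts for order $\delta^{-2}$ rounds.

### 4.2 Subtree Weights

The counterexample suggests that a decision point should count the errors that create its tolls. Define the **subtree weights** by $\beta_j^0=\delta$ and

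$$\beta_j^t=\sqrt{\delta^2+(\sigma_j^{t-1})^2+H^{-2}\sum\nolimits_{k\succ j}(\sigma_k^{t-1})^2}.\tag{4}$$

They need one more number per decision point. For $\delta=0$, the updates in any subtree are unchanged when all losses in that subtree are rescaled.

**Theorem 3.** *Let the players use (1) and (4) with $\delta\in[0,1]$.*

*(i) Against any losses, $R^T\le\frac32(2\eta+1/\eta)\sum_j\sigma_j^T+|\mathcal J|\delta/(2\eta)$.*

*(ii) In every two-player zero-sum game, $\sup_TR^T<\infty$ for both players, including when $\delta=0$.*

*(iii) In every general-sum game, each player has $R^T\le C\big(T\log(2+T/\delta_*)\big)^{1/4}$. Here $\delta_*\ge\delta$ is the smallest positive weight that occurs in the run, or $1$ if there is none.*

The constant in (ii) depends on the payoffs, and the next theorem shows that this is unavoidable. In depth one, (3) and (4) coincide and there are no tolls. There we also consider AdOGD [9] at each decision point, with the same start and tie rule:

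$$\hat x_j^t=\Pi\Big(\hat z_j^t-\frac{\eta m_j^t}{\beta_j^t}\Big),\quad \hat z_j^{t+1}=\Pi\Big(\hat z_j^t-\frac{\eta l_j^t}{\beta_j^t}\Big),\quad(\beta_j^t)^2=\delta^2+\sum_{s<t}\|l_j^s-m_j^s\|^2.\tag{5}$$

**Theorem 4.** *Fix $\eta>0$ and either Ada-OOMD or (5). There is a tree of depth one with five decision points such that, for every large $T$, some symmetric zero-sum game on it gives both players $R^T\ge c\sqrt T$ for all $\delta\in[0,e^{-CT}]$.*

By Theorem 3(iii), subtree weights have regret $o(\sqrt T)$ once $T/\log(2/\delta)\to\infty$. By Theorem 4, this threshold has the right order. Replacing (3) by (4) therefore shortens the worst-case slow phase from order $\delta^{-2}$ to order $\log(1/\delta)$.

## 5 Conclusion

Nondecreasing adaptive weights do not by themselves preserve the fast rate of optimism on a tree. Local weights can lose it in a fixed zero-sum game, while subtree weights recover it with a payoff-dependent constant. We leave open whether the exponent $1/4$ in Theorem 3(iii) is tight when $\delta$ is polynomially small. Our lower bounds do not cover alternating updates or matrix games.

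## References

1. Jiang, H., Liu, W., Li, B.: Faster optimistic online mirror descent for extensive-form games. PRICAI (2022), supplementary proofs
2. Zinkevich, M., Johanson, M., Bowling, M., Piccione, C.: Regret minimization in games with incomplete information. NeurIPS (2007)
3. Rakhlin, A., Sridharan, K.: Optimization, learning, and games with predictable sequences. NeurIPS (2013)
4. Syrgkanis, V., Agarwal, A., Luo, H., Schapire, R.: Fast convergence of regularized learning in games. NeurIPS (2015)
5. Hoda, S., Gilpin, A., Peña, J., Sandholm, T.: Smoothing techniques for computing Nash equilibria of sequential games. Math. Oper. Res. (2010)
6. Farina, G., Kroer, C., Sandholm, T.: Optimistic regret minimization for extensive-form games via dilated distance-generating functions. NeurIPS (2019)
7. Lee, C.-W., Kroer, C., Luo, H.: Last-iterate convergence in extensive-form games. NeurIPS (2021)
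8. Hsieh, Y.-G., Antonakopoulos, K., Mertikopoulos, P.: Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. COLT (2021)
9. Zhang, B.H., Anagnostides, I., Sandholm, T.: Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407
10. Tsuchiya, T., Luo, H., Ito, S.: Scale-invariant fast convergence in games. arXiv:2602.11857
11. Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H.: Regret matching+: (in)stability and fast convergence in games. NeurIPS (2023)
12. Fiegel, C., Ménard, P., Kozuno, T., Munos, R., Perchet, V., Valko, M.: Adapting to game trees in zero-sum imperfect information games. ICML (2023)
13. Learning Nash equilibria in unknown game trees with bandit feedback. arXiv:2612.47225
14. Ha, J., Luo, H.: Cautiously adaptive optimistic Hedge in general-sum games. arXiv:2611.41020
15. Liu, W., Jiang, H., Li, B., Li, H.: Equivalence analysis between counterfactual regret minimization and online mirror descent. arXiv:2110.04961
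16. Joulani, P., György, A., Szepesvári, C.: A modular analysis of adaptive (non-)convex optimization. Theor. Comput. Sci. (2020)

## A Proof of Theorem 1

The first two lemmas also apply to the subtree of any decision point, because the updates are bottom-up.

**Lemma 1.** *(See [15], and Lemma 3 in [1].) If $\hat r_j$ is the instantaneous regret under $x$ and $l$, then for every $x'$,*

$$\langle l,x-x'\rangle=\sum_jx'_{p_j}\langle\hat r_j,\hat x'_j\rangle=\sum_jx'_{p_j}\langle\hat r_j,\hat x'_j-\hat x_j\rangle .$$

Taking $l$ to be a unit vector and using the Cauchy–Schwarz inequality gives

$$\|x-x'\|^2\le C\sum_jx'_{p_j}\|\hat x'_j-\hat x_j\|^2.\tag{6}$$

The next lemma is the standard inequality used in [1, 16]. We prove it because our weights may be zero.

**Lemma 2.** *If $x^+$ is the output of the bottom-up step for $g$ in round $t$, then for every $x$,*

$$\langle g,x-x^+\rangle+\Psi^t(x)-\Psi^t(x^+)\ge\mathcal B^t(x\|x^+).$$

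*Proof.* By telescoping over the tree, the left side equals $\sum_jx_{p_j}[\langle\hat g_j,\hat x_j\rangle+\psi_j^t(\hat x_j)-\mathrm{val}_j]$. Each local objective is $(\beta_j^t/\eta)$-strongly convex and is minimized at $\hat x_j^+$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $(g,x)=(l^t,x')$ and with $(g,x)=(m^t,z^{t+1})$. Adding the two inequalities gives

$$\begin{aligned}\langle l^t,x^t-x'\rangle\le{}&\underbrace{q^t(x')-q^t(x^t)+\mathcal B^{t-1}(x'\|z^t)-\mathcal B^t(x'\|z^{t+1})}_{\mathbf{Term}_1}\\&+\underbrace{\langle l^t-m^t,x^t-z^{t+1}\rangle}_{\mathbf{Term}_2}-M^t,\end{aligned}\tag{7}$$

where $M^t=\mathcal B^{t-1}(x^t\|z^t)+\mathcal B^t(z^{t+1}\|x^t)$.

Since $\|\hat x_j'\|\le1$ and $\|\hat x'_j-\hat z_j^1\|\le1$, the sum of $\mathbf{Term}_1$ over $t\le T$ is at most $\sum_j\beta_j^T/(2\eta)$. Under both (3) and (4), we have $\sum_j\beta_j^T\le|\mathcal J|\delta+2\sum_j\sigma_j^T$, because a decision point has fewer than $H$ strict ancestors.

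For $\mathbf{Term}_2$, Lemma 1 and $\beta_j^t\ge\sigma_j^{t-1}$ give

$$\mathbf{Term}_2-\tfrac12\mathcal B^t(z^{t+1}\|x^t)\le\sum_{j:\,e_j^t\ne0}\min\Big\{\frac{\eta\|e_j^t\|^2}{\sigma_j^{t-1}},\sqrt2\|e_j^t\|\Big\}\le(2\eta+\sqrt2)\sum_j(\sigma_j^t-\sigma_j^{t-1}).$$

The last step uses $\sigma_j^t-\sigma_j^{t-1}\ge\|e_j^t\|^2/(2\sigma_j^{t-1}+\|e_j^t\|)$. Hence, for either rule and any losses,

$$R^T\le\frac{|\mathcal J|\delta}{2\eta}+\Big(\frac1\eta+2\eta+\sqrt2\Big)\sum_j\sigma_j^T-\frac12\sum_{t=1}^TM^t.\tag{8}$$

Let $P$ be the sum over all players of $\sum_{t=2}^T\|x^t-x^{t-1}\|^2$. Losses are bounded and Lipschitz in the strategies, so $\sum_j\sigma_j^T\le C\sqrt{1+P}$. In every game, therefore,

$$R^T\le C\sqrt{1+P}-\frac12\sum_{t=1}^TM^t.\tag{9}$$

Since $P\le CT$, this gives $R^T\le C\sqrt T$.

All weights are at least $\delta$. By (6) and $x^t-x^{t-1}=(x^t-z^t)+(z^t-x^{t-1})$, the sum of all $M^t$ over both players is at least $c\delta P$. The regrets have a nonnegative sum, so $c\delta P\le C\sqrt{1+P}$. Thus $\sqrt{1+P}\le C/\delta$, and (9) completes the proof. ∎

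## B Proof of Theorem 2

We first set up the parts shared by both lower bounds.

**Symmetric games.** Both players have the same forest, and $x^\top Ay=h(x,y)-h(y,x)$ for a bilinear form $h$. Constants are represented by the empty sequence. Then $y^t=x^t$ and $R^T\ge0$, and for every $x'$,

$$R^T\ge\sum_{t=1}^T\big(h(x^t,x')-h(x',x^t)\big).\tag{10}$$

Our matrices are realized by EFGs. Chance selects for each player one root or none, and the players move without observing each other. A payoff on a nonterminal sequence can be moved to all actions of its child, which changes neither the updates nor the errors. Scaling $A$ and $\delta$ together preserves the iterates, so it suffices to bound the entries of $A$ by a constant.

**The clock.** The clock $\star$ is a root with five actions and no children. It comes with a loss vector and a linear function,

$$\omega=(0,\theta,2\theta,3\theta,1),\qquad \phi(x)=x_{\star,2}-2x_{\star,3}+x_{\star,4}\in[-2,1].$$

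**Lemma 3.** *For every $\eta$ there are $\theta\in(0,1/3)$, an integer $t_0\ge3+1/\eta$, and $\phi_0>0$ such that the following holds for all small $\delta\ge0$. Suppose the clock's loss is $\omega$ in all rounds before $t$. Then $\phi(x^t)=0$ if $t<t_0$, and $\phi(x^t)\ge\phi_0$ if $t=t_0$.*

*Proof.* Let $b_0$ be the norm of $\omega$ after subtracting its mean. As $\theta\to0$, we have $\eta\theta/b_0\to0$. So we can choose an integer $N\ge1+1/\eta$ and a value of $\theta$ with $\eta\theta/b_0=1/(6N+3)$. Set $t_0=N+2$.

Clearly $\phi(x^1)=0$. For $\delta\le\eta\theta$, the decision $\hat z_\star^2$ is the first vertex $\mathbf v_1$. From round 2 the weight is $b=\sqrt{\delta^2+b_0^2}$, and

$$\hat x_\star^t=\Pi\big((\delta\mathbf v_1-(t-1)\eta\omega)/b\big).$$

To see this, recall that $\Pi$ adds a common shift and takes positive parts. A zero coordinate has a larger loss than every positive one. It therefore stays zero, since otherwise all positive coordinates would grow too. Successive projections thus combine into one.

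Let $\delta=0$ and $s=(t-1)/(6N+3)$. For $t<t_0$ we have $s<1/6$. Then the fourth coordinate is positive, since otherwise the total mass would be at most $3s+2s+s<1$. For $t=t_0$, the decision is $(\frac13+s,\frac13,\frac13-s,0,0)$, so $\phi=1/(6N+3)>0$.

Both strict inequalities persist for small $\delta$. Whenever the fourth coordinate is positive, coordinates 2, 3, 4 are in arithmetic progression, so $\phi=0$. Take $\phi_0=1/(12N+6)$. ∎

**Listeners.** A listener is a decision point without children. It has one or two ordinary actions and two *probes*, $+$ and $-$. Its *base loss* is $0$ on ordinary actions and $1$ on probes. Write

$$\pi_j(x)=x_{j,+}+x_{j,-},\qquad \nu_j(x)=x_{j,+}-x_{j,-}.$$

**Lemma 4.** *There is $\epsilon_0>0$, depending on $\eta$ and $t_0$, with the following property. Suppose $\delta\le\epsilon_0$ and a listener's losses through round $T$ are within $\epsilon_0$ of the base loss in each coordinate. Then $\hat x^t,\hat z^t,\hat z^{t+1}$ give the probes probability zero for $t_0\le t\le T$.*

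*Proof.* First take $\delta=0$ and the exact base loss $g$. From round 2 the weight is a constant $b\in\{\sqrt{2/3},1\}$. As in Lemma 3, $\hat z^{t+1}=\Pi(-(t-1)\eta g/b)$ for $t\ge2$. Since $(t_0-3)\eta\ge1$, the decision $\hat z^{t_0-1}$ uses no probe. In the next step, the probe coordinates are strictly negative after the shift.

This strict inequality survives small perturbations. Indeed, $\hat z^2$ enters (2) only through $\delta\hat z^2$, and the finitely many later steps are continuous. So $\hat z^{t_0}$ uses no probe.

For $t\ge t_0$ we have $\beta^t-\beta^{t-1}\le\|e^{t-1}\|\le8\epsilon_0$. If $\hat z^t$ uses no probe, summing over the ordinary actions shows that the shift in (2) is at most $(8+\eta)\epsilon_0/\beta^t$. Before the shift, each probe coordinate is at most $-\eta(1-\epsilon_0)/\beta^t$. For small $\epsilon_0$, it stays negative. ∎

With two ordinary actions, we call the difference of their probabilities the *position*. A tilde marks the position under $z^t$. If their losses are $(g,-g)$ and the new decision uses no probe, then (2) gives the new position

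$$\operatorname{clip}_{[-1,1]}\big((\beta^{t-1}\tilde u^t-2\eta g)/\beta^t\big).\tag{11}$$

Even when probes are used, the new position is no larger in absolute value than the argument of the clip.

*Proof of Theorem 2.* The forest consists of:

- the clock;
- a root $o$ whose three actions lead to listeners 1, 2, 3, each with one ordinary action;
- root listeners 4 and 5, each with two ordinary actions, with positions $u$ and $v$.

Define the signals

$$s_1(y)=\rho(3y_{o,1}-1),\quad s_2(y)=\rho\Big(3y_{o,2}-1+\frac{\phi(y)}{12}\Big),\quad s_3(y)=\rho\Big(6y_{o,3}-2+\frac{\phi(y)}{12}\Big),$$

together with $s_4(y)=\rho(y_{o,1}-y_{o,2})$ and $s_5=0$. Let

$$h(x,y)=\langle\omega,x_\star\rangle+\sum_{i=1}^5\big(\pi_i(x)+\nu_i(x)s_i(y)\big)+\rho\big(u(x)-\tfrac12\big)v(y).$$

We first fix a small $\rho>0$ and then a small $\delta_0>0$. It suffices to treat $\delta\le\delta_0$ and large $T$, since $R^T\ge0$ and $C$ can be enlarged.

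All listener losses are within $5\rho$ of the base loss, so Lemma 4 applies. Whenever all $\nu_i(x^t)$ vanish, the direct losses at $o$ are zero and the clock's loss is $\omega$.

**Step 1: the root never sees an error.** By induction, through round $t_0$ the decision at $o$ is uniform, listeners 1, 2, 3 play identically, and all $\nu_i$ vanish. Indeed, these properties and Lemma 3 make every signal zero before $t_0$, so the updates preserve them.

From round $t_0$ on, no probe is played. The counterfactual losses at $o$ are then zero under both $l^t$ and $m^t$. Hence $e_o^t=0$ and $\beta_o^t=\delta$ for every $t$.

**Step 2: the root cycles.** For $t\ge t_0$ and $i\le3$, let $D_i^t=|s_i(x^t)-s_i(x^{t-1})|/\rho\le7$. Then

$$(\beta_i^t)^2=\delta^2+\frac23+2\rho^2\sum_{s=t_0}^{t-1}(D_i^s)^2,\qquad\tau_i^t:=\beta_i^{t+1}-\beta_i^t=\frac{2\rho^2(D_i^t)^2}{\beta_i^{t+1}+\beta_i^t}.$$

In both updates of round $t+1$, listener $i$ stays at its ordinary action, so $\mathrm{val}_i=\tau_i^t/(2\eta)$. This is the toll. By (2), the root plays the pure action $i$ in round $t+1$ whenever

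$$\tau_k^t-\tau_i^t>4\delta\quad\text{for both }k\ne i.\tag{12}$$

At $t=t_0$ we have $D_1=0$ and $D_2=D_3\ge\phi_0/12$. For small $\delta_0$, the root moves to action 1.

At $t=t_0+1$ we have $D_1=2$, $D_2\le5/4$ and $D_3\ge7/4$. The weights involved tend to $\sqrt{2/3}$ as $\rho,\delta\to0$. For small $\rho$ and then small $\delta_0$, the root moves to action 2.

Now let $t\ge t_0+2$, and suppose the root has followed $1,2,3,1,\dots$ through round $t$. Its last two actions have $D_i^t\ge11/4$, and the third has $D_i^t\le1/4$. Also, each listener has had $D_i\ge11/4$ in at least one of any two consecutive rounds since $t_0+2$.

Put $n=t-t_0$ and $S=\sqrt{1+\rho^2n}\le\sqrt t$. For $\rho\le1/10$,

$$\frac{S^2}4\le\frac23+7\rho^2(n-3)\le(\beta_i^t)^2\le(\beta_i^{t+1})^2\le100S^2 .$$

So the last two actions have $\tau_i^t\ge3\rho^2/(4S)$, and the third has $\tau_i^t\le\rho^2/(8S)$. Condition (12) holds for the third action as long as

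$$t\le T_\delta:=\lfloor\rho^4/(64\delta^2)\rfloor.$$

The cycle therefore lasts through round $T_\delta$, and forever if $\delta=0$.

**Step 3: growth of a weight causes regret.** Write $a_t=\beta_4^t$ and $b_t=\beta_5^t$. Both are at least $1$ for $t\ge2$, because of the first-round error. The loss coefficients of $u$ and $v$ are $\rho v^t$ and $-\rho(u^t-\frac12)$. Define

$$E_t=a_t(\tilde u^{t+1}-\tfrac12)^2+b_t(\tilde v^{t+1})^2.$$

Let $f_t$ and $d_t$ be the distances from $(u^t,v^t)$ to $(\tilde u^t,\tilde v^t)$ and to $(\tilde u^{t+1},\tilde v^{t+1})$, respectively.

For $t\ge t_0$, apply (7) to listeners 4 and 5, with the comparator that has positions $(\frac12,0)$ and uses no probe. The left sides cancel. Multiplying by $4\eta$ and dropping a nonpositive term gives

$$E_t-E_{t-1}\le(a_t-a_{t-1})\big(\tfrac14-(u^t)^2\big)+4\eta\rho(f_t+d_{t-1})d_t-f_t^2-d_t^2 .$$

If $4\eta\rho\le\frac12$, the last three terms sum over $t_0\le t\le T$ to at most $d_{t_0-1}^2/4$. By the bound after (11), the positions in $E_{t_0-1}$ and $d_{t_0-1}$ tend to zero as $\rho,\delta\to0$. So we may assume $E_{t_0-1}-a_{t_0-1}/4+d_{t_0-1}^2/4\le1$. Summing and rearranging, for every $T\ge t_0$,

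$$a_T\big(\tilde u^{T+1}-(\tilde u^{T+1})^2\big)\ge Q_T-1,\qquad Q_T:=\sum_{t=t_0}^T(a_t-a_{t-1})(u^t)^2\ge0.\tag{13}$$

In particular $\tilde u^{T+1}\ne-1$. The update of $\tilde u$ is thus never clipped at $-1$, and (11) gives

$$Q_T-1\le a_T\tilde u^{T+1}\le C-2\eta\rho\sum_{t=1}^Tv^t .$$

In (10), let $x'$ use no probe and play the first clock action. Choosing its positions $(u,v)$ to be $(1,0)$ or $(\frac12,-1)$ gives, respectively,

$$R^T\ge-\frac\rho2\sum_{t=1}^Tv^t\ge\frac{Q_T}{4\eta}-C,\qquad R^T\ge\rho\sum_{t=1}^T\big(\tfrac12-u^t\big).\tag{14}$$

**Step 4: bounding $Q_T$ from below.** Let $T_1=\min\{T,T_\delta\}$. Each step of the cycle changes $s_4$ by at least $\rho$, which gives $\|e_4\|^2\ge2\rho^2$. Since $a_t\le C\sqrt t$,

$$a_t-a_{t-1}\ge c/\sqrt{T_1}\qquad(t_0+3\le t\le T_1).$$

Theorem 1 and the second bound in (14) give $\sum_{t\le T_1}u^t\ge T_1/2-C\sqrt{T_1}$. Using $u^2\ge u-\frac14$, we obtain

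$$Q_T\ge Q_{T_1}\ge\frac c{\sqrt{T_1}}\Big(\frac{T_1}4-C\sqrt{T_1}\Big)\ge c\sqrt{T_1}-C.$$

The first bound in (14) now proves the theorem. ∎

## C Proof of Corollary 1

*Proof.* The uniform average has exploitability $2R^T/T$, so the first claim follows from Theorems 1 and 2.

Exploitability is convex. If the last iterate had exploitability $o(T^{-1/2})$, so would the uniform average.

Let $\bar x^t$ be the average with weights $s^k$, and let $W_t=\sum_{s\le t}s^k$. Summation by parts gives

$$\sum_{t\le T}x^t=\sum_{t<T}\big(t^{-k}-(t+1)^{-k}\big)W_t\bar x^t+T^{-k}W_T\bar x^T .$$

The coefficients are nonnegative and sum to $T$. They are $O(1)$, except for the last, which is $O(T)$. Exploitability $o(t^{-1/2})$ for $\bar x^t$ would therefore give $R^T=o(\sqrt T)$, a contradiction. ∎

## D Proof of Theorem 3

Both lemmas concern subtree weights and arbitrary losses.

**Lemma 5.** *If $\beta_j^{t+1}=0$, then for $s\le t$ the loss $l^s$ is constant over the strategies of the subtree of $j$, and $\hat x_j^s=\hat z_j^{s+1}$ is uniform.*

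*Proof.* All errors in the subtree vanish through round $t$. By Lemma 1, each $l^s-l^{s-1}$ is constant over its strategies, and hence so is $l^s$. All $\psi_k^s$ in the subtree vanish, so $\hat g_j$ is a constant vector in both updates. The tie rule keeps the decision uniform. ∎

**Lemma 6.** *If $\beta_j^{T+1}>0$ and $b$ is the first positive weight at $j$, then*

$$\sum_{t=2}^T\|\hat x_j^t-\hat x_j^{t-1}\|^2\le C\sqrt{T\big(1+\log(\beta_j^{T+1}/b)\big)}.$$

*Proof.* Work in the subtree of $j$. Let

$$F_t=\sum_{k\succeq j}\|e_k^t\|,\qquad\Gamma_t=\max_{x'}\langle l^t,z^{t+1}-x'\rangle\ge0,\qquad F_0=\Gamma_0=0.$$

By Lemma 1, the values of $l^t-l^{t-1}$ at two strategies differ by at most $2F_t$. Also, $q^t\le CF_{t-1}$. Lemma 2 with $(g,x)=(l^t,z^t)$ gives

$$\frac{\beta_j^t}{2\eta}\|\hat z_j^{t+1}-\hat z_j^t\|^2\le\langle l^t,z^t-z^{t+1}\rangle+q^t(z^t)\le\Gamma_{t-1}-\Gamma_t+2F_t+CF_{t-1}.$$

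Adding Lemma 2 for $(l^t,x^t)$ and for $(m^t,z^{t+1})$ gives $\beta_j^t\|\hat x_j^t-\hat z_j^{t+1}\|^2\le2\eta F_t$. Since $\beta_j^{t+1}-\beta_j^t\le F_t$, it follows that

$$\beta_j^{t+1}\big(\|\hat z_j^{t+1}-\hat z_j^t\|^2+\|\hat x_j^t-\hat z_j^{t+1}\|^2\big)\le2\eta(\Gamma_{t-1}-\Gamma_t)+C(F_t+F_{t-1}).$$

In rounds with $\beta_j^{t+1}=0$, both distances and $\Gamma_t$ vanish by Lemma 5, and $F_t=0$. Divide by $\beta_j^{t+1}$ and sum over the remaining rounds. The $\Gamma$ terms have a nonpositive sum, because $\Gamma$ starts at zero, is nonnegative, and is multiplied by nonincreasing coefficients.

By the triangle inequality, the movement of $\hat x_j$ is therefore at most $C\sum_tF_t/\beta_j^{t+1}$. Finally, (4) gives

$$\sum_t\Big(\frac{F_t}{\beta_j^{t+1}}\Big)^2\le C\sum_t\Big(1-\frac{(\beta_j^t)^2}{(\beta_j^{t+1})^2}\Big)\le C\Big(1+2\log\frac{\beta_j^{T+1}}b\Big).$$

The Cauchy–Schwarz inequality completes the proof. ∎

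*Proof of Theorem 3.* Part (i) follows from (8) and $\sqrt2\le\frac12(2\eta+1/\eta)$.

For (ii), a decision point whose weight is always zero never moves, by Lemma 5. After some finite round $t_1$, all other weights are at least $\delta_*$. By (6), the sum of all $M^t$ over both players is at least $c\delta_*(P-Ct_1)$. The regrets have a nonnegative sum, so (9) gives

$$c\delta_*(P-Ct_1)\le C\sqrt{1+P}.$$

Thus $P$ is bounded in $T$, and (9) bounds each regret.

For (iii), all weights satisfy $\beta_j^{T+1}\le C\sqrt T$. Lemmas 5 and 6, together with (6), give $P\le C\sqrt{T\log(2+T/\delta_*)}$. Substitute this into (9). ∎

## E Proof of Theorem 4

*Proof.* The construction uses a tiny oscillation that grows exponentially. A scale-free decision point follows it with steps of constant size, and these steps inflate the weight of a listener.

There are five roots:

- the clock;
- listeners 1, 2, 3, each with two ordinary actions, with positions $u,v,\xi$;
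- a point 4 with two actions, no probes, and position $\chi$.

Let

$$\begin{aligned}h(x,y)={}&\langle\omega,x_\star\rangle+\sum_{i=1}^3\pi_i(x)+u(x)\big(\kappa v(y)+\epsilon\phi(y)\big)+\epsilon\chi(x)u(y)\\&+\rho\,\nu_3(x)\chi(y)+\gamma\,\xi(x)\big(1-2\pi_3(y)\big).\end{aligned}$$

Here $\rho$ is a small constant and $\kappa$ is a large one. We will take $\epsilon$ exponentially small in $T$, $\gamma$ of order $T^{-1/2}$, and any $\delta\le\epsilon^3$. All $o(1)$ terms refer to $T\to\infty$ and are uniform in $t\le T$.

For algorithm (5), we instead set $\phi(y)=y_{\star,1}-\frac15$, $t_0=2$ and $\phi_0=\frac45$. The conclusions of Lemmas 3 and 4 then hold directly. The first step sends the clock to its first vertex and each listener to $(\frac12,\frac12,0,0)$. Later listener steps have a nonpositive shift, so the probes stay unused. In (11), the factor $\beta^{t-1}/\beta^t$ is replaced by $1$.

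Let $b$ be the norm of a listener's first error. It equals $1$ for Ada-OOMD and $\sqrt2$ for (5).

**Step 1: a growing oscillation.** Put $\zeta^t=u^t+\mathrm iv^t$. The loss coefficients of $u$ and $v$ form the complex number

$$G^t=-\mathrm i\kappa\zeta^t+\epsilon\big(\phi(x^t)-\chi^t\big),$$

whose last term is at most $3\epsilon$ in absolute value.

The first step leaves all positions at zero, and the listener weights are at least $1$ from round 2. By the bound after (11), the positions of listeners 1 and 2 under $x^t$ and $z^t$ are at most $\epsilon\Lambda^t$, for a constant $\Lambda=\Lambda(\kappa,\eta)\ge2$.

Set $\epsilon=\Lambda^{-2T}$. For large $T$, Lemma 4 then applies to all three listeners. Listeners 1 and 2 have weights $b+o(1)$, and their positions are not clipped.

By symmetry and Lemma 3, we have $u=v=\chi=\nu_3=0$ through round $t_0$. Afterwards $\nu_3=0$, because no probe is played. For $t\ge t_0$, eliminating the positions under $z$ from (11) gives, for both algorithms,

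$$\zeta^{t+1}=\zeta^t-\frac{2\eta}b(2G^t-G^{t-1})+o(1)\big(|\zeta^t|+|G^t|+|G^{t-1}|\big).$$

Write $K=4\eta\kappa/b$. For large $T$, it follows that $|\zeta^{t_0+1}|\ge2\eta\epsilon\phi_0$ and

$$|\zeta^{t+1}-\mathrm iK\zeta^t|\le2|\zeta^t|+K|\zeta^{t-1}|+20\eta\epsilon .$$

Choose $\kappa$ so that $K\ge\max\{100(4+10/\phi_0),\,20/\eta\}$. An induction that maintains $|\zeta^t|\ge2\eta\epsilon\phi_0$ and $|\zeta^t|\ge K|\zeta^{t-1}|/2$ gives

$$|\zeta^{t+1}-\mathrm iK\zeta^t|\le K|\zeta^t|/100\qquad(t_0<t\le T).\tag{15}$$

**Step 2: point 4 follows the oscillation.** Call a round $t>t_0$ *good* if $|u^t|\ge|\zeta^t|/2$. By (15), the argument of $\zeta$ advances by $90^\circ\pm1^\circ$ per round. Any four consecutive rounds in $(t_0,T]$ therefore contain good rounds $t$ and $t+2$ in which $u$ has opposite signs.

The loss coefficient of $\chi$ is $\epsilon u^t$, so its error has norm at most $2\epsilon|u^t-u^{t-1}|$. In a good round, $|u^s|\le2(2/K)^{t-s}|u^t|$ for all $s<t$. Since $\delta\le\epsilon^3$, for large $T$ we obtain

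$$\beta_4^t\le20\epsilon|u^t|/K,\qquad\beta_4^{t+1}\le5\epsilon|u^t|.$$

The first bound and $\eta K\ge20$ force $\tilde\chi^{t+1}=-\operatorname{sign}u^t$. By the second, $\chi^{t+1}$ has this same sign and absolute value at least $\min\{1,2\eta/5\}$.

So $\chi$ moves by a constant amount every four rounds. The squared error of listener 3 is at least $2\rho^2(\chi^t-\chi^{t-1})^2$. Together with its first-round error, this gives

$$\beta_3^t\ge c\sqrt t\qquad(2\le t\le T),$$

where $c$ does not depend on $\gamma$.

**Step 3: listener 3 learns too slowly.** The loss coefficient of $\xi$ is at most $\gamma$ in absolute value, and $\tilde\xi^2=0$. The bound after (11) gives $|\xi^t|\le C\gamma\sqrt T$. Choose $\gamma=1/(2C\sqrt T)$, so that $|\xi^t|\le\frac12$.

In (10), let $x'$ use no probe, play the first clock action, and have $u=v=\chi=0$ and $\xi=-1$. Then

$$h(x^t,x')\ge-2\epsilon-\gamma/2,\qquad h(x',x^t)=-\gamma\big(1-2\pi_3(x^t)\big).$$

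Since $\pi_3(x^t)=0$ for $t\ge t_0$, for large $T$ we get

$$R^T\ge\gamma T/2-2\gamma t_0-2\epsilon T\ge c\sqrt T .$$

Dividing $A$ and $\delta$ by a constant puts the entries of $A$ in $[-1,1]$. The requirement on $\delta$ then follows from $\delta\le e^{-CT}$. ∎
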